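# A BANK ACCOUNT COMPARISON THEOREM FOR LIFETIME PORTFOLIO SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor consumes over an infinite horizon, with discount rate $\delta$, in a convex market that offers a positive safe rate and in which strategies can be restarted at stopping times. Let $p$ be the supremum of the exponents $s\in(0,1)$ for which the utility $x^s$ has finite value, and suppose $p>0$. We prove that every feasible consumption plan has the same discounted distribution as a deterministic plan financed, from the same capital, by a bank account paying $\delta/p$. The market may be incomplete and may carry constraints and transaction costs. No moment condition is needed, and the bound is sharp. If restarting involves a delay, the capital is multiplied by an explicit constant.

For $p<1$ we characterize the markets in which the converse holds up to a constant factor of capital. They include multi-asset regime-switching Lévy markets with finite mean returns and proportional costs, given a nondegenerate diffusion part or a margin requirement. Up to that factor, such a market is equivalent to one bank account for all monotone, distribution-based preferences at once. In these markets, well-posedness, attainability and existence of a Lagrange multiplier coincide for every Inada utility vanishing at zero. Well-posedness implies attainability even when the converse fails.

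## 1. Introduction

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},P)$ satisfy the usual conditions, and fix $\delta>0$. Equip the progressive $\sigma$-field with the probability $\mu(d\omega,dt)=\delta e^{-\delta t}P(d\omega)\,dt$. This paper concerns the problem

$$
\begin{array}{ll}
\text{Maximize} & E_\mu u(c)=E\displaystyle\int_0^\infty\delta e^{-\delta t}u(c_t)\,dt\\[2mm]
\text{subject to} & c\in a\,\mathcal C .
\end{array}\tag{1.1}
$$

Here $a>0$ is the initial capital, and $\mathcal C$ is the set of consumption *plans* (nonnegative progressive processes) available for one dollar. A *utility function* $u:\mathbb R_+\to\mathbb R_+$ is continuous, strictly increasing, strictly concave and differentiable on $(0,\infty)$, with $u(0)=0$, $u'(0+)=\infty$ and $u'(\infty)=0$. The supremum in (1.1) is denoted by $V(a)$.

We describe the market by the cash it can deliver. A *payout* is an adapted, nondecreasing, right-continuous process $D$ with $D_{0-}=0$. For a stopping time $\sigma\le\infty$, let $\langle\sigma\rangle=\mathbf 1_{\{\sigma\le\cdot\}}$ be the payout of one dollar at $\sigma$, and put $w(\sigma)=Ee^{-\delta\sigma}$. Let $\mathcal D$ be the set of payouts that one dollar can finance. The following are assumed throughout.

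- **(A1) Convexity.** $\mathcal D$ is convex and contains $\langle0\rangle$.
- **(A2) Saving.** There is $r>0$ such that a payout $D'$ belongs to $\mathcal D$ whenever, for some $D\in\mathcal D$, one has $\int_{[0,T]}e^{-rt}dD'_t\le\int_{[0,T]}e^{-rt}dD_t$ for all $T$.
- **(A3) Restarting.** There is $K\ge1$ with the following property. Suppose $D+y\langle\tau\rangle\in\mathcal D$ and $\sum_{k=1}^nx_k\langle\sigma_k\rangle\in\mathcal D$, where $D$ is a payout and $y,x_k$ are positive constants. Then there are stopping times $\sigma_k'$ such that
$$D+y\sum_{k=1}^nx_k\langle\sigma_k'\rangle\in\mathcal D,\qquad w(\sigma_k')\ge w(\tau)w(\sigma_k)/K.$$

Assumption (A3) expresses homogeneity in time: money received at $\tau$ can be put into a fresh copy of any strategy. It holds with $K=1$ when returns are Lévy processes, with or without proportional costs and cone constraints. Under regime switching, $K$ accounts for the wait until the initial regime returns.

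We take $\mathcal C$ to be the closure, in $\mu$-measure, of the *financed* plans, namely those with $\int_0^\cdot c_t\,dt\in\mathcal D$. By Fatou's lemma the closure does not change $V$. Proposition 5.1 shows that it adds no plans in our main model when all transaction costs are positive.

Jin, Xu and Zhou (2008) studied the static problem with a single budget constraint $E[\xi X]=a$. They separated three properties that are often assumed together:

- *well-posedness*, meaning $V(a)<\infty$, which by concavity does not depend on $a$;
- *attainability*, meaning that a well-posed problem has an optimal solution;
- *existence of a Lagrange multiplier*.

Their examples show that these properties differ. In particular, a well-posed problem may be unattainable when $\xi$ is lognormal. Their remedy is a set of checkable conditions on $u$ and on the distribution of $\xi$.

A market with unhedgeable risks or frictions has no single $\xi$ on which to check such conditions. The general existence theorems of Kramkov and Schachermayer (1999, 2003) and Mostovyi (2015) assume that a primal or dual value is finite. For lifetime problems, finiteness has been studied one model at a time:

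- Brock and Gale (1969) found a critical discount factor for deterministic growth.
- Karatzas, Lehoczky, Sethi and Shreve (1986) solved the Black–Scholes case under an integral condition on $u'$.
- For power utility with transaction costs, exact criteria are given by Choi, Sîrbu and Žitković (2013) for one stock, by Hobson, Tse and Zhu (2019) when one of several assets is costly, and in arXiv:2612.21309 (2026) for two costly stocks.
- Gutekunst, Herdegen and Hobson (2025) give an exact criterion for power utility with finitely many regimes.

Behind these results lies a question that involves no preferences: which distributions of consumption can a given capital buy? Dybvig (1988) answered it for complete markets. The extensions of Jouini and Kallal (2001) and Bernard and Sturm (2022) involve an optimization over all pricing kernels. We show that under (A1)–(A3) the answer is governed by a single number.

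Put $m_c(x)=\mu(c>x)$, and say that $c'$ *dominates* $c$ if $m_{c'}\ge m_c$. Every monotone criterion that depends only on the $\mu$-distribution then ranks $c'$ at least as high as $c$. This covers non-concave utilities and probability distortions. Let

$$\mathcal B_\rho(a)=\Big\{c\text{ deterministic}:\ \int_0^\infty e^{-\rho t}c_t\,dt\le a\Big\}$$

be the set of plans financed by a bank account with rate $\rho$.

**Theorem 1.1.** *Assume (A1)–(A3). Let $p$ be the supremum of the $s\in(0,1)$ for which (1.1) with $u(x)=x^s$ is well-posed. Suppose $p>0$, and set $R=\delta/p$.*

*(i) Every $c\in a\mathcal C$ has the same $\mu$-distribution as a nondecreasing plan in $\mathcal B_R(K^{1/p}a)$.*

*(ii) Let $p<1$ and $\rho<R$. There is $\kappa>0$ such that, for all $a>0$, every plan in $\mathcal B_\rho(\kappa a)$ is dominated by a plan in $a\mathcal C$.*

*(iii) In the regime-switching Lévy markets of Section 5, if $p<1$, then (ii) also holds for $\rho=R$.*

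Thus, among all markets with $K=1$ and a given exponent $p$, the riskless one is the best for every such investor. The hypothesis only says that certain values are finite, yet the conclusion is a sharp bound in which their size plays no role. The equivalent safe rate of long-run portfolio choice (Gerhold et al. 2014) is attached to one utility function, whereas $R$ serves all of them.

Section 2 identifies $p$, and Section 3 proves (i). Section 4 proves (ii) and determines exactly when it extends to $\rho=R$. Section 5 proves (iii). Section 6 returns to the three properties above.

## 2. The Critical Rate

Two consequences of (A2) will be used repeatedly. First, a payout lying below a member of $\mathcal D$ at all times is in $\mathcal D$, by integration by parts. Second, a payment $x\langle\sigma\rangle$ may be exchanged for the perpetuity $c_t=rx\mathbf 1_{\{t\ge\sigma\}}$. Note that $\mu(t\ge\sigma)=w(\sigma)$.

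Define the goal-reaching function
$$g(b)=\sup\{w(\sigma):\ b\langle\sigma\rangle\in\mathcal D\},\qquad b>0.$$
It is nonincreasing, equals $1$ for $b\le1$, and is at least $b^{-\delta/r}$ for $b\ge1$. For $s\in(0,1)$ define
$$M_n(s)=\sup\{EY^s:\ Y\ge0\text{ is }\mathcal F_n\text{-measurable},\ Y\langle n\rangle\in\mathcal D\},\qquad \Lambda(s)=\limsup_{n\to\infty}\tfrac1n\log M_n(s).$$

**Lemma 2.1.** *The limit $p_0=-\lim_{b\to\infty}\log g(b)/\log b$ exists in $[0,\delta/r]$, and $g(b)\le Kb^{-p_0}$ for all $b>0$. For $s\in(0,1)$,*
$$s<p_0\ \Longrightarrow\ \Lambda(s)<\delta\ \Longrightarrow\ (1.1)\text{ is well-posed for }x^s\ \Longrightarrow\ s\le p_0 .$$
*Hence $p=\min(p_0,1)=\sup\{s\in(0,1):\Lambda(s)<\delta\}$, where $\sup\emptyset=0$.*

*Proof:* Assumption (A3) gives $g(bb')\ge g(b)g(b')/K$, a discounted form of an inequality of Dubins and Savage (1965). So $t\mapsto\log(K/g(e^t))$ is nondecreasing and subadditive. Fekete's lemma gives the first two claims.

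Let $s<p_0$ and $Y\langle n\rangle\in\mathcal D$. Paying $b$ at time $n$ on $\{Y\ge b\}$ shows that $e^{-\delta n}P(Y\ge b)\le Kb^{-p_0}$. Therefore
$$EY^s\le\frac{p_0}{p_0-s}(Ke^{\delta n})^{s/p_0},$$
and $\Lambda(s)\le\delta s/p_0<\delta$.

If $c$ is financed, Jensen's inequality on each unit time interval gives $E_\mu c^s\le\delta\sum_{n\ge1}e^{-\delta(n-1)}M_n(s)$. Since $M_n(s)$ is nondecreasing in $n$, this sum is finite when $\Lambda(s)<\delta$.

Finally, perpetuities give $V(1)\ge(rb)^sg(b)$ for all $b$, which proves the last implication. □

From now on we assume $p>0$, except in Section 5, where it is proved. Lemma 2.1 gives
$$g(b)\le Kb^{-p},\qquad b>0.\tag{2.1}$$

**Example 2.1.** For a bank account alone, with $r\ge\delta$, we have $K=1$, $p=\delta/r$ and $R=r$. In a Black–Scholes market with market price of risk $\theta\ne0$, Merton's formula gives $\Lambda(s)=sr+\frac{s|\theta|^2}{2(1-s)}$. There $R$ is the larger root of $(R-r)(R-\delta)=|\theta|^2R/2$.

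## 3. Domination by a Bank Account

By (2.1), a payment $x$ with discount factor $w$ needs capital at least $x(w/K)^{1/p}$. In an incomplete market, several payments together may cost less than the sum of their separate costs. The key fact is that these lower bounds nevertheless add up. The proof combines the tensor power trick with the method of types (Csiszár 1998).

**Lemma 3.1.** *If $\sum_{k=1}^nx_k\langle\sigma_k\rangle\in\mathcal D$, then $\sum_{k=1}^nx_k\,w(\sigma_k)^{1/p}\le K^{1/p}$.*

*Proof:* Put $v_k=w(\sigma_k)/K$. For a word $\mathbf k\in\{1,\dots,n\}^N$, write $x_{\mathbf k}=\prod_ix_{k_i}$ and $v_{\mathbf k}=\prod_iv_{k_i}$.

Reinvest each payment in a copy of the whole schedule, applying (A3) to one payment at a time. By induction on $N$ there are stopping times $\sigma_{\mathbf k}$ with
$$\sum_{\mathbf k}x_{\mathbf k}\langle\sigma_{\mathbf k}\rangle\in\mathcal D,\qquad w(\sigma_{\mathbf k})\ge v_{\mathbf k}.$$

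Group the words by the number of occurrences of each letter. There are at most $(N+1)^n$ groups. Consider a group with $\nu$ words, so that $\nu\le n^N$. Its words share the values $x_{\mathbf k}=x$ and $v_{\mathbf k}=v$.

Arrange the payment times of this group in increasing order, $\sigma_{(1)}\le\dots\le\sigma_{(\nu)}$. These are stopping times. At least $jx$ has been paid by time $\sigma_{(j)}$, so $jx\langle\sigma_{(j)}\rangle\in\mathcal D$. Using (2.1) and $j^{-p}\le\nu^{1-p}/j$, we get
$$\nu v\le\sum_{j=1}^\nu w(\sigma_{(j)})\le Kx^{-p}\sum_{j=1}^\nu j^{-p}\le Kx^{-p}\nu^{1-p}(1+\log\nu).$$
Thus $\nu xv^{1/p}\le[K(1+N\log n)]^{1/p}$. Summing over the groups gives
$$\Big(\sum_kx_kv_k^{1/p}\Big)^N=\sum_{\mathbf k}x_{\mathbf k}v_{\mathbf k}^{1/p}\le(N+1)^n\,[K(1+N\log n)]^{1/p}.$$
Take $N$-th roots and let $N\to\infty$. □

We now pass from payments to consumption flows, with no loss in the constant.

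**Theorem 3.1.** *Every $c\in a\mathcal C$ satisfies*
$$\frac1R\int_0^\infty m_c(x)^{1/p}\,dx\le K^{1/p}a.\tag{3.1}$$

*Proof:* By scaling, take $a=1$. If $c_n\to c$ in measure, then $m_c\le\liminf m_{c_n}$. By Fatou's lemma we may therefore assume that $c$ is financed.

For $x,l>0$ set
$$\ell_x(T)=\int_0^T\mathbf 1_{\{c_t>x\}}dt,\qquad\sigma(x,l)=\inf\{T:\ell_x(T)\ge l\},\qquad f_x(l)=w(\sigma(x,l)).$$
For $h>0$ and every $T$,
$$\sum_{i,j=1}^nh^2\,\mathbf 1_{\{\sigma(ih,jh)\le T\}}\le\sum_{i=1}^nh\,\ell_{ih}(T)\le\int_0^Tc_t\,dt .$$
The left side is therefore a payout in $\mathcal D$. Lemma 3.1 gives $\sum_{i,j\le n}h^2f_{ih}(jh)^{1/p}\le K^{1/p}$. Since $f_x(l)$ is nonincreasing in both variables, letting $n\to\infty$ and then $h\to0$ yields
$$\int_0^\infty\!\!\int_0^\infty f_x(l)^{1/p}\,dl\,dx\le K^{1/p}.\tag{3.2}$$

Fix $x$. The function $\ell_x$ is $1$-Lipschitz, so $\sigma(x,l+l')\ge\sigma(x,l)+l'$. Together with a change of time, this gives
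$$f_x(l+l')\le e^{-\delta l'}f_x(l),\qquad m_c(x)=\delta\int_0^\infty f_x(l)\,dl.\tag{3.3}$$
Put $\Phi(l)=\delta\int_l^\infty f_x$. Then $\Phi(0)=m_c(x)$ and $\Phi\le f_x$. Since $p\le1$,
$$m_c(x)^{1/p}=\frac\delta p\int_0^\infty\Phi(l)^{1/p-1}f_x(l)\,dl\le R\int_0^\infty f_x(l)^{1/p}\,dl .$$
Integrate in $x$ and use (3.2). □

*Proof of Theorem 1.1(i):* Let $c^\sharp_t=\inf\{x\ge0:m_c(x)\le e^{-\delta t}\}$. This plan is deterministic and nondecreasing, and $c^\sharp_t>x$ exactly when $e^{-\delta t}<m_c(x)$. Hence $m_{c^\sharp}=m_c$, and for every $\rho>0$,
$$\int_0^\infty e^{-\rho t}c^\sharp_t\,dt=\frac1\rho\int_0^\infty m_c(x)^{\rho/\delta}\,dx.\tag{3.4}$$
Take $\rho=R$ and apply (3.1). □

**Remark 3.1.** For $K=1$ the constant in (3.1) cannot be improved, since the bank account of Example 2.1 gives equality. If $p<1$, no rate $\rho\in(0,R)$ can replace $R$, whatever multiple of the capital is allowed. Otherwise (3.4), applied to perpetuities, would give $g(b)=O(b^{-\delta/\rho})$, contradicting $p_0=p$.

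**Example 3.1.** Restarting is essential. Let $r\le\delta$ and $s\in(0,1)$, and let $J$ be $\mathcal F_0$-measurable with $P(J>x)=x^{-s}$ for $x\ge1$. Take $\mathcal D=\{D:\int e^{-rt}dD_t\le J\}$, a lottery that is offered only once. Assumptions (A1) and (A2) hold. Since $Eu(rJ)\le V(1)\le Eu(\delta J)$, we have $p=s$. Moreover $g(b)\le E\min(1,J/b)\le b^{-p}/(1-p)$. Yet the plan $c\equiv rJ$ has $\int m_c^{1/p}dx=\infty$.

Theorem 3.1 has a dual form. Call a progressive process $\xi>0$ a *pricing kernel* if $E_\mu[\xi c]\le1$ for all $c\in\mathcal C$.

**Corollary 3.1.** *There is a pricing kernel $\xi$ such that (3.1) holds for every plan with $E_\mu[\xi c]\le a$.*

*Proof:* Let $\mathcal Y$ be the set of $\mu$-probability densities $\eta$ with $E_\mu[\eta\mathbf 1_A]\ge\mu(A)^{1/p}$ for all $A$. Each such $\eta$ is positive, and passing to complements shows that $\eta\le1/p$. So $\mathcal Y$ is convex and weakly compact in $L^2(\mu)$.

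Because $\mu^{1/p}$ is a convex capacity, $\min_{\eta\in\mathcal Y}E_\mu[\eta c]=\int m_c^{1/p}dx$ for bounded $c$ (Schmeidler 1986). By (3.1) and the minimax theorem, a single $\eta\in\mathcal Y$ satisfies $E_\mu[\eta c]\le K^{1/p}R$ for all bounded $c\in\mathcal C$. Truncation extends this to all of $\mathcal C$. Take $\xi=\eta/(K^{1/p}R)$, and note that $E_\mu[\eta c]\ge\int m_c^{1/p}dx$ for every plan. □

## 4. Reverse Domination

To produce a given distribution, we open a separate account for each dyadic level of consumption.

**Proposition 4.1.** *Let $s\in(0,1]$ and suppose $\kappa_0=\inf_{b\ge1}b^sg(b)>0$. Put $\rho=\delta/s$ and $\kappa=\frac r{4\rho}(\kappa_0/2)^{1/s}$. Then every plan in $\mathcal B_\rho(\kappa a)$ is dominated by a plan in $a\mathcal C$.*

*Proof:* Let $m$ be the tail function of a plan in $\mathcal B_\rho(\kappa a)$. Since $\rho\ge\delta$, a half-line has the least present value among all sets of times with a given $\mu$-measure. Hence $\int m^{1/s}dx\le\rho\kappa a$.

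For each $k\in\mathbb Z$ with $m(2^k)>0$, put $b_k=(\kappa_0/(2m(2^k)))^{1/s}$. There is a stopping time $\sigma_k$ with $b_k\langle\sigma_k\rangle\in\mathcal D$ and $w(\sigma_k)\ge m(2^k)$. Indeed, $g(b_k)\ge2m(2^k)$ if $b_k\ge1$, and $\sigma_k=0$ works otherwise.

The perpetuity $2^{k+1}\mathbf 1_{\{t\ge\sigma_k\}}$ can be financed from the capital $2^{k+1}/(rb_k)$. These amounts total
$$\frac{(2/\kappa_0)^{1/s}}r\sum_k2^{k+1}m(2^k)^{1/s}\le\frac{4(2/\kappa_0)^{1/s}}r\int_0^\infty m^{1/s}dx\le a .$$
By convexity, all finite sums of these perpetuities lie in $a\mathcal C$. That set is closed, and it is bounded in measure by (3.1), so the full sum $c$ lies in it too. For $2^k\le x<2^{k+1}$ we have $m_c(x)\ge m(2^k)\ge m(x)$. □

*Proof of Theorem 1.1(ii):* The sets $\mathcal B_\rho$ increase with $\rho$, so we may take $\delta\le\rho<R$. Then $s=\delta/\rho$ exceeds $p=p_0$, and $b^sg(b)\to\infty$. Apply Proposition 4.1. □

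The endpoint $\rho=R$ depends on the condition
$$\inf_{b\ge1}b^pg(b)>0.\tag{4.1}$$
We call it the *Cramér condition*, because (2.1) and (4.1) resemble the two-sided bounds on ruin probabilities under optimal investment (Gaier, Grandits and Schachermayer 2003). For $p<1$, put $q=p/(1-p)$ and consider also
$$\int_1^\infty u'(x)^{1/(1-p)}\,dx<\infty.\tag{4.2}$$
In the Black–Scholes case, (4.2) is the condition of Karatzas et al. (1986).

**Theorem 4.1.** *Let $0<p<1$. Condition (4.2) always implies that (1.1) is well-posed. Moreover, the following are equivalent.*

*(i) The Cramér condition (4.1) holds.*

*(ii) The conclusion of Theorem 1.1(ii) holds for $\rho=R$.*

*(iii) Every utility function for which (1.1) is well-posed satisfies (4.2).*

*Proof:* We have $E_\mu u(c)=\int u'm_c\,dx$. Hölder's inequality and (3.1) give
$$V(a)\le u(1)+K(Ra)^p\Big(\int_1^\infty u'(x)^{1/(1-p)}dx\Big)^{1-p},$$
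which proves the first claim. Proposition 4.1 gives (i)⇒(ii).

(ii)⇒(iii). If (4.2) fails, then $I_N=\int_0^Nu'(x\vee1)^{1+q}dx\to\infty$. Put
$$m(x)=I_N^{-p}\,u'(x\vee1)^q\,\mathbf 1_{\{x<N\}}.$$
For large $N$ this is a tail function, and $\int m^{1/p}dx=1$. By (3.4) it belongs to a plan in $\mathcal B_R(1/R)$, whose utility is $\int u'm\,dx\ge I_N^{1-p}$. Hence $V(1/(\kappa R))=\infty$.

(iii)⇒(i). Suppose $\epsilon_j=b_j^pg(b_j)\to0$ with $b_j\ge1$, and put $B_j=b_j\epsilon_j^{-1/(2p)}$. For fixed $y>0$ and large $j$, monotonicity gives $B_j^pg(B_jy)\le\epsilon_j^{1/2}$.

For a financed plan $c$ we have $xl\langle\sigma(x,l)\rangle\in\mathcal D$, so $f_x(l)\le g(xl)$. By (3.3),
$$B_j^{p-1}\sup_{c\in\mathcal C}E_\mu[c\wedge B_j]\le\frac\delta{1-e^{-\delta}}\int_0^1\!\!\int_0^1B_j^p\,g(B_jyl)\,dl\,dy .$$
The integrand is at most $K(yl)^{-p}$, so the right side tends to zero. Pass to a subsequence along which it is at most $2^{-j}$ and $B_{j+1}\ge2B_j$. Then
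$$u(x)=x^{p/2}+\sum_jB_j^p\,(1-e^{-x/B_j})$$
is a utility function with $V(1)<\infty$. But $u'\ge e^{-1}B_j^{p-1}$ on $[B_j/2,B_j]$, so (4.2) fails. □

**Example 4.1.** The Cramér condition can fail when returns have infinite mean. Let $N$ be a Poisson process with intensity $\beta$, and let $S_t=e^{rt}\prod_{i\le N_t}J_i$. Here the $J_i\ge1$ are i.i.d. and independent of $N$. Suppose that, for some $\alpha\in(0,1)$,
$$\alpha r+\beta(EJ_1^\alpha-1)<\delta,\qquad EJ_1^s=\infty\quad\text{for all }s>\alpha.$$
In the natural filtration, $\mathcal D=\{D:\int S_t^{-1}dD_t\le1\}$ satisfies (A1)–(A3) with $K=1$, and $M_n(s)=ES_n^s$. By Lemma 2.1, $p=\alpha$ and the problem is well-posed for $u(x)=x^p$. This utility violates (4.2).

## 5. Markets with Jumps, Regimes and Transaction Costs

Let $Z$ be an irreducible Markov chain on a finite set, with $Z_0$ deterministic. There are $d$ stocks with $dS^i=S^i_-\,dL^i$ and $S_0^i>0$. While $Z=z$, the process $L$ moves as a Lévy process with finite mean, Gaussian covariance $\Sigma(z)$, and jumps greater than $-1$ in each coordinate. The filtration is the augmented one generated by $(Z,L)$. Cash earns the rate $r>0$, and trades in stock $i$ incur the proportional cost $\varepsilon_i\in[0,1)$.

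Share holdings $\varphi$ are adapted, right-continuous and of finite variation, with $\varphi_{0-}=0$. The dollar position $X=(X^0,\dots,X^d)$ is given by
$$X^i=\varphi^iS^i,\qquad dX^0=rX^0dt-dD-\sum_iS^i\big(d\varphi^i+\varepsilon_i|d\varphi^i|\big),\qquad X^0_{0-}=1 .$$
The liquidation value and the purchase cost of a position $x$ are
$$W(x)=x^0+\sum_i(x^i-\varepsilon_i|x^i|),\qquad G(x)=x^0+\sum_i(x^i+\varepsilon_i|x^i|).$$

Fix a closed convex cone $\Gamma\subset\{W\ge0\}$ containing $(1,0,\dots,0)$. A strategy is *admissible* if $X_t\in\Gamma$ for all $t$, and $\mathcal D$ consists of the payouts of admissible strategies. We assume at least one of the following:

- every $\Sigma(z)$ is invertible;
- $|x|\le\text{const}\cdot W(x)$ on $\Gamma$ (a margin requirement).

The choice $\Gamma=\{W\ge0\}$ includes the model of Davis and Norman (1990) and its versions with any number of correlated stocks. Write $W_t=W(X_t)$ and $G_t=G(X_t)$. The letter $C$ denotes constants that do not depend on the strategy or the initial regime.

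The next lemma uses a fictitious price between bid and ask, a device due to Jouini and Kallal (1995).

**Lemma 5.1.** *For $s\in(0,1)$ there is $C_s<\infty$ such that $E[G_{n+1}^s\mid\mathcal F_n]\le C_sW_n^s$ for all admissible strategies and all integers $n\ge0$.*

*Proof:* For $t\in[n,n+1]$ let
$$\eta^i_t=1-(n+1-t)\,\varepsilon_i\operatorname{sgn}X^i_n,\qquad Y_t=X^0_t+\sum_i\eta^i_tX^i_t .$$
Then $Y_n=W_n$, $Y\ge W\ge0$, and $2Y_{n+1}=G_{n+1}+W_{n+1}\ge G_{n+1}$.

Since $|\eta^i-1|\le\varepsilon_i$, trades and payouts can only decrease $Y$. With $y^i=\eta^iX^i_-$ we therefore have
$$dY=rY\,dt+y\cdot(\beta\,dt+d\tilde L)-dA .$$
Here $A$ is nondecreasing and $\tilde L$ is the martingale part of $L$. The process $\beta^i$ is the mean rate of $L^i$ plus $\dot\eta^i/\eta^i-r$, so it is bounded.

Apply Itô's formula to $(Y+\iota)^s$, where $\iota>0$, and put $\pi=y/(Y_-+\iota)$. The jump correction is nonpositive by concavity. Apart from a local martingale and a nonincreasing process, there remains the drift
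$$(Y+\iota)^s\Big[\frac{srY}{Y+\iota}+s\,\pi\cdot\beta-\frac{s(1-s)}2\,\pi^\top\Sigma(Z)\pi\Big].$$
The bracket is bounded above by a constant $C$ independent of $\iota$. If the $\Sigma(z)$ are invertible, this follows by completing the square. Under the margin requirement, $\pi$ is bounded.

So $e^{-Ct}(Y_t+\iota)^s$ is a nonnegative local supermartingale. Take conditional expectations and let $\iota\to0$. □

**Theorem 5.1.** *This market satisfies (A1)–(A3), with $K=1$ if there is only one regime. It has $p>0$. If $p<1$, the Cramér condition holds.*

*Proof:* Adding cash keeps a position in $\Gamma$, and merging two accounts can only save costs. This gives (A1) and (A2).

For (A3), keep the payment $y$ in cash until the first time $\tau'\ge\tau$ at which $Z=Z_0$. Then run a shifted copy of the given strategy in a separate account. The strong Markov property gives (A3) with $K^{-1}=\min_zE_ze^{-\delta T_0}$, where $T_0$ is the hitting time of the initial regime.

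Retaining payouts as cash, we see from Lemma 5.1 that $M_n(s)\le C_s^n$. By Jensen's inequality, $\Lambda(s)\le2s\log C_{1/2}$ for $s\le1/2$. Hence $p>0$.

Now let $p<1$, and fix $s\in(p,1)$. For a strategy without payouts, let $\tau_b$ be the first integer $n\ge0$ with $W_n\ge b$. Let $h(b)$ be the supremum of $w(\tau_b)$ over such strategies and over all initial regimes. Then
$$e^{-\delta}g(b)\le h(b)\le Cg(b).\tag{5.1}$$
For the first inequality, retain the payment $b$ as cash. For the second, wait for the desired regime, run the strategy, and liquidate at $\tau_b$.

*Step 1: the overshoot.* Fix $b\ge2$ and a strategy without payouts, and write $\tau=\tau_b\ge1$. Put $H=\max(W_\tau,G_{\tau+1})\ge b$. Expectations involving $\tau$ are taken over $\{\tau<\infty\}$. By Lemma 5.1, (5.1) and (2.1),
$$
\begin{aligned}
E[e^{-\delta\tau}W_\tau^s]&\le\sum_{n\ge0}e^{-\delta n}E\big[G_{n+1}^s\mathbf 1_{\{W_n<b\}}\big]\\
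&\le C_s\int_0^bsy^{s-1}\sum_{n\ge0}e^{-\delta n}P(W_n\ge y)\,dy\\
&\le C\int_0^by^{s-1}h(y)\,dy\ \le\ Cb^{s-p}.
\end{aligned}
$$
Another application of Lemma 5.1 gives $E[e^{-\delta\tau}H^s]\le C_*b^{s-p}$, with $C_*$ independent of $b$. By Hölder's inequality, for $p\le p'<s$,
$$E[e^{-\delta\tau}H^{p'}]\le\Theta(p'):=h(b)^{1-p'/s}\,(C_*b^{s-p})^{p'/s}.\tag{5.2}$$

*Step 2: restarting.* For $B>b$ we claim that
$$w(\tau_B)\le E\big[e^{-\delta\tau}h(B/H)\big].\tag{5.3}$$
If $W_\tau\ge B$, then $\tau_B=\tau$ and $h(B/H)=1$. Otherwise $\tau_B\ge\tau+1$, and the position held at $\tau+1$ can be bought with $H$ dollars. Freeze the path up to that integer time. The continuation, with the spare cash added, is then an admissible strategy with capital $H$ in the market started from $Z_{\tau+1}$. This proves (5.3).

*Step 3: the lower bound.* Suppose $\Theta(p)<1$, and choose $p'\in(p,s)$ with $\Theta(p')\le1$. We show that $h(B)\le(b/B)^{p'}$ for all $B>0$.

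This is trivial for $B\le b$. Suppose it holds for $B\le b^j$, and let $b<B\le b^{j+1}$. Then $B/H\le b^j$, so (5.3) and (5.2) give
$$w(\tau_B)\le(b/B)^{p'}E[e^{-\delta\tau}H^{p'}]\le(b/B)^{p'}.$$
Taking the supremum completes the induction. By (5.1) it follows that $p_0\ge p'$, which contradicts $p_0=p$.

Hence $\Theta(p)=(b^ph(b))^{1-p/s}C_*^{p/s}\ge1$ for every $b\ge2$. In view of (5.1), this proves (4.1). □

Theorem 1.1(iii) now follows from Theorems 4.1 and 5.1.

**Proposition 5.1.** *If all $\varepsilon_i>0$, then every plan in $\mathcal C$ is financed by an admissible strategy.*

*Proof:* Let financed plans $c_n$ converge $\mu$-a.e. to $c$. Replacing $c_n$ by $c_n\wedge c$, assume $c_n\le c$. By Fatou's lemma and the finiteness of $M_T(1/2)$ for integer $T$, the plan $c$ is locally integrable.

Let $\varphi_n^+$ and $\varphi_n^-$ be the cumulative purchases and sales. We allow both to occur at once, which only wastes cash and makes the position affine in $(c,\varphi^+,\varphi^-)$. In the market with halved costs and the same $\Gamma$, the same trades finance the payout
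$$\tfrac12\sum_i\varepsilon_i\int S^i\,d(\varphi_n^{+,i}+\varphi_n^{-,i}).$$
By Lemma 5.1 for that market, the convex hull of $\{\varphi_n^\pm(T)\}_n$ is bounded in probability for each $T$.

A sequence of nonnegative variables whose convex hull is bounded in probability has forward convex combinations converging a.s. to a finite limit (Delbaen and Schachermayer 1994, Lemma A1.1). By diagonalization we may thus assume that $\varphi_n^\pm(t)$ converges a.s. for all rational $t$. Let $\varphi^\pm$ be the right-continuous regularizations of the limits. On almost every path, $\varphi_n^\pm(t)$ and $\varphi_n^\pm(t-)$ tend to $\varphi^\pm(t)$ for all but countably many $t$.

With $\tilde S_t=e^{-rt}S_t$ we have, coordinatewise,
$$\int_{[0,T]}\tilde S\,d\varphi_n^\pm=\tilde S_T\,\varphi_n^\pm(T)-\int_0^T\varphi_n^\pm(t-)\,d\tilde S_t .$$
The last integrands are dominated by the locally bounded process $\sup_n\varphi_n^\pm(t-)$. They converge outside a predictable $P\otimes dt$-null set, and such a set does not affect integrals against $\tilde S$. By dominated convergence, the stochastic integrals converge locally uniformly in probability.

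Along a subsequence, the positions therefore converge for a.e. $t$ to the position generated by $(c,\varphi^+,\varphi^-)$. That position lies in $\Gamma$ for a.e. $t$, and hence for all $t$ by right-continuity. □

**Remark 5.1.** Assumptions (A1)–(A3) can also hold with an unbounded factor. Consider Heston's model without short sales, in its Brownian filtration. Wealth must stay nonnegative and follows
$$dX=rX\,dt+\pi(\theta\sqrt Z\,dt+dB)-dD,\qquad\pi\ge0,\quad\theta\ge0,$$
where $Z$ is the square-root variance process. To restart after $\tau$, wait until $Z\ge Z_0$ and apply the original rule to the shifted Brownian motions. By the comparison theorem the true variance stays above the simulated one, so the true wealth is at least the simulated wealth. The wait is stochastically longest from $Z=0$, which gives a finite $K$.

## 6. Optimal Solution

We return to general markets satisfying (A1)–(A3) with $p>0$. We say that a *Lagrange multiplier exists for $a$* if there are $\lambda>0$ and a pricing kernel $\xi$ such that
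$$c^*=(u')^{-1}(\lambda\xi)\in a\mathcal C,\qquad E_\mu[\xi c^*]=a .$$

The next result needs neither the Cramér condition nor any restriction on the asymptotic elasticity of $u$. Its finite-horizon analogue is false even for a lognormal pricing kernel, by Example 3.1 of Jin, Xu and Zhou (2008).

**Theorem 6.1.** *If (1.1) is well-posed, then for every $a>0$ it has a unique optimal solution, and a Lagrange multiplier exists.*

*Proof:* We first show that $V(b)/b\to0$ as $b\to\infty$. If $p=1$, then (3.1) and Jensen's inequality give $V(b)\le u(K\delta b)=o(b)$.

Let $p<1$, and let $c$ be financed from the capital $b$. For $n\ge1$ and $k\in\mathbb Z$ put
$$\bar c_n=\int_{n-1}^nc_t\,dt,\qquad\sigma_k=\min\{n:\bar c_n>2^k\},\qquad u_k=u(2^{k+1})-u(2^k).$$
Note that
$$\sum_ku_k\mathbf 1_{\{x\ge2^{k+1}\}}\le u(x)\le\sum_ku_k\mathbf 1_{\{x>2^k\}}.$$
By Jensen's inequality,
$$E_\mu u(c)\le\delta\sum_{n\ge1}e^{-\delta(n-1)}Eu(\bar c_n)\le\frac{\delta e^\delta}{1-e^{-\delta}}\sum_ku_k\,w(\sigma_k).\tag{6.1}$$

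Since $\sum_{k:\,2^k<\bar c_n}2^{k-1}\le\bar c_n$, the payout $b^{-1}\sum_{k\in I}2^{k-1}\langle\sigma_k\rangle$ is in $\mathcal D$ for every finite $I\subset\mathbb Z$. Using (A3), reinvest each payment in a strategy that multiplies it by $4b/r$ with discount factor at least $g(4b/r)/2$. Then exchange the proceeds for perpetuities. The result is a plan
$$\sum_{k\in I}2^{k+1}\mathbf 1_{\{t\ge\sigma_k'\}}\in\mathcal C,\qquad w(\sigma_k')\ge\frac{g(4b/r)}{2K}\,w(\sigma_k).$$
Its utility is at least $\sum_{k\in I}u_kw(\sigma_k')$. Letting $I\uparrow\mathbb Z$ and comparing with (6.1), we obtain
$$V(b)\le\frac{C\,V(1)}{g(4b/r)}=b^{p+o(1)}=o(b).$$

The rest follows the argument of Kramkov and Schachermayer (2003). The family $\{u(c):c\in a\mathcal C\}$ is bounded in $L^1(\mu)$. If it were not uniformly integrable, there would be $\epsilon>0$, plans $c_j\in a\mathcal C$ and disjoint sets $A_j$ with $E_\mu[u(c_j)\mathbf 1_{A_j}]\ge\epsilon$. The plan $c_1+\dots+c_n$ would then give $V(na)\ge n\epsilon$ for all $n$, which is impossible.

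Since $a\mathcal C$ is convex, closed and bounded in measure, suitable forward convex combinations of a maximizing sequence converge a.e. to some $c^*\in a\mathcal C$. By concavity and uniform integrability, $c^*$ is optimal. It is unique by strict concavity.

For $c\in a\mathcal C$, the quotient $[u(c^*+\epsilon(c-c^*))-u(c^*)]/\epsilon$ is integrable, has nonpositive mean, and increases as $\epsilon\downarrow0$. Taking $c\equiv ra$ and using $u'(0+)=\infty$ shows that $c^*>0$ a.e. For general $c$, monotone convergence gives
$$E_\mu[u'(c^*)c]\le E_\mu[u'(c^*)c^*]\le V(a)<\infty .$$
Set $\lambda=E_\mu[u'(c^*)c^*]/a$ and $\xi=u'(c^*)/\lambda$. □

Let $V_R(a)$ be the supremum of $E_\mu u(c)$ over $\mathcal B_R(a)$. Suppose $p<1$ and (4.2) holds. By rearrangement and (3.4), $V_R(a)$ is the maximum of $\int u'm\,dx$ over tail functions with $\int m^{1/p}dx\le Ra$. Pointwise maximization of $u'(x)m-p\,u'(x_0)m^{1/p}$ gives $m(x)=\min\{1,u'(x)/u'(x_0)\}^q$. Therefore
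$$V_R(a)=u(x_0)+u'(x_0)(Ra-x_0),\quad\text{where}\quad x_0+\int_{x_0}^\infty\Big(\frac{u'(x)}{u'(x_0)}\Big)^{1/(1-p)}dx=Ra.\tag{6.2}$$
The left side of the last equation increases continuously from $0$ to $\infty$, so $x_0$ is uniquely determined.

We can now collect the results on (1.1).

**Theorem 6.2.** *Assume (A1)–(A3).*

*(i) If $p=1$, then for every utility function and every $a>0$, Problem (1.1) has a unique optimal solution and a Lagrange multiplier. Moreover $u(ra)\le V(a)\le u(K\delta a)$.*

*(ii) Let $0<p<1$ and assume the Cramér condition, which is automatic in the markets of Section 5. For every utility function and every $a>0$, the following are equivalent:*

- *(a) Problem (1.1) is well-posed;*
- *(b) it is well-posed and has a unique optimal solution;*
- *(c) a Lagrange multiplier exists for $a$;*
- *(d) $\int_1^\infty u'(x)^{1/(1-p)}dx<\infty$.*

*In that case $V_R(\kappa a)\le V(a)\le V_R(K^{1/p}a)$, where $V_R$ is given by (6.2) and $\kappa>0$ depends on neither $u$ nor $a$.*

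*Proof:* Part (i) follows from (3.1), Jensen's inequality and Theorem 6.1. In (ii), Theorem 4.1 gives (a)⇔(d), and Theorem 6.1 gives (a)⇔(b) and (a)⇒(c). The bounds on $V$ come from Theorems 1.1(i) and 4.1. It remains to prove (c)⇒(d).

Let $\kappa_0$ be the infimum in (4.1). For $b\ge1$, choose $\sigma$ with $b\langle\sigma\rangle\in\mathcal D$ and $w(\sigma)\ge\kappa_0b^{-p}/2$. Pricing the corresponding perpetuity gives $rb\,E_\mu[\xi\mathbf 1_{\{t\ge\sigma\}}]\le1$. With $y=4b^{p-1}/(r\kappa_0)$, Markov's inequality yields
$$\mu(\xi<y)\ge w(\sigma)-\frac1{rby}\ge\frac{\kappa_0}4\,b^{-p}.$$
So there is $\kappa_1>0$ with $\mu(\xi<y)\ge\kappa_1y^q$ for all small $y$. For large $x$ it follows that
$$m_{c^*}(x)=\mu(\lambda\xi<u'(x))\ge\kappa_1\,(u'(x)/\lambda)^q.$$
Since $q/p=1/(1-p)$, inequality (3.1) for $c^*$ gives (d). □

**Remark 6.1.** For $u(x)=x^s$ with $s<p<1$, formula (6.2) reads
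$$V_R(a)=p\,(Ra)^s\Big(\frac{1-s}{p-s}\Big)^{1-s}.$$
In every market covered by Theorem 6.2(ii), the value therefore has exact order $(p-s)^{-(1-p)}$ as $s\uparrow p$.

**Remark 6.2.** The comparison also decides well-posedness for distorted criteria, such as the gain functional of Jin and Zhou (2008). Assume the hypotheses of Theorem 6.2(ii), and let $s>0$ and $0<\alpha<1/p$. Then $\int m_c(x)^\alpha\,d(x^s)$ is bounded on $a\mathcal C$ if and only if $s<\alpha p$. Sufficiency follows from $m_c(x)\le K(Ra/x)^p$. For necessity, apply Proposition 4.1 to a tail function that equals a small multiple of $x^{-p}(\log x)^{-1/\alpha}$ for large $x$.

## 7. Concluding Remarks

Jin, Xu and Zhou (2008) showed that the utility and the distribution function $F$ of the pricing kernel must fit together, and they singled out the elasticity $yF'(y)/F(y)$ near zero. For $p<1$, the bank account with rate $R$ has the kernel $e^{-(R-\delta)t}/\delta$. Its distribution function is $F(y)=(\delta y)^q$ on $(0,1/\delta]$, with constant elasticity $q$. Theorem 1.1 says that this one static problem bounds every market satisfying (A1)–(A3) with exponent $p$. Under the Cramér condition it describes the market up to a constant factor of capital.

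The proofs rely on exponential discounting over an infinite horizon. The best constant $\kappa$ in the reverse comparison is not determined here. Nor have we decided when the Cramér condition holds for unbounded factors such as that of Remark 5.1.
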